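\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Interpolating Moving Least Squares without Quasi-Uniformity:\\ Exact Rates on Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving Least Squares (MLS) interpolates its data when the weight has a singularity $|x|^{-a}$ at the origin. For bounded weights, the classical derivative estimates are known to survive random sampling. We show that for the interpolating method they fail, and we determine the loss. For MLS of degree $k-1$ on $n$ i.i.d.\ points in $\mathbb R^d$, and $2\le a\le 2k$, the $L^p$ error in the derivatives of order $m$ is
\[
n^{-\frac{k-m}{d}+\left(\frac{2(m-1)}{ad}-\frac{a+2}{ap}\right)_+}
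\]
up to logarithms, for every $\mathcal C^k$ function that is not locally a polynomial of degree below $k$. With the inverse-square weight, derivatives of order above $(k+1)/2$ therefore diverge in the uniform norm, even for analytic functions. We then prove that for $d\ge2$ no scalar weights, including weights adapted to the sample, keep the interpolant stable in $\mathcal C^k$. Finally, we show that local least squares with correlated weights interpolates and attains the classical rates for all $m\le k$, up to logarithms. For $m<k$ this last estimate does not involve the separation of the points.
\end{abstract}

\noindent\textbf{MSC:} 41A05 (Primary); 41A25; 62G20; 65D05; 60D05 (Secondary).

\section{Introduction}

When a function is observed without noise, it is natural to ask that its reconstruction pass through the data. Local Polynomial Regression and Moving Least Squares (MLS) achieve this by the same device, a weight that is infinite at the origin. The two literatures have studied the resulting interpolant for different purposes.

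In statistics, Belkin, Rakhlin and Tsybakov \cite{BRT} and Chhor, Sigalla and Tsybakov \cite{CST} used singular kernels to show that interpolating noisy data is compatible with optimal estimation of function values. Their estimators have narrow spikes at the samples, and the derivatives are not of interest there.

In approximation theory, the construction goes back to Shepard \cite{Shepard} and to Lancaster and \v{S}alkauskas \cite{LS}. Levin \cite{Levin} established its smoothness and approximation order on quasi-uniform sets. Derivatives matter here, because they enter meshfree methods for differential equations. Mirzaei \cite{Mirzaei} estimated them for bounded weights and quasi-uniform points. Two recent preprints treat singular weights, for Hermite--Birkhoff data \cite{HB} and for collocation on grids \cite{Col}. Beyond quasi-uniformity, Lipman \cite{Lipman} controlled the Lebesgue constant by means of Voronoi weights. Davydov and Schaback \cite{DS} bounded the derivatives of a single polynomial fit with weight $|x|^{-2k}$ on general point sets. These two results do not require differentiating the weights, which is necessary for the derivatives of the MLS function itself.

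Tapiro Moshe, Aizenbud and Sober \cite{TAS} took up these derivatives for i.i.d.\ samples. Such samples are far from quasi-uniform: the fill distance has order $(\log n/n)^{1/d}$, while the separation has order $n^{-2/d}$. For bounded weights they showed that Mirzaei's estimate still holds at a given point with high probability. A bounded weight, however, treats two nearly coincident samples as one heavier sample. An interpolant has to reproduce the slope between them, so it is for interpolation that the loss of separation can be expected to matter.

This work determines how much it matters. We find the exact polynomial rate of the interpolating MLS function in Sobolev norms, for the exponents $2\le a\le2k$. In dimension $d\ge2$ we identify all the cases in which the classical uniform rate survives, and we show that stability in $\mathcal C^k$ is out of reach for every choice of scalar weights. We then show that the classical rates return when the diagonal weight matrix is replaced by the inverse of a Mat\'ern covariance. The scheme in this last result is the known partition of unity method \cite{Wendland}, and the existence of some $\mathcal C^k$-stable interpolant is known from the much more elaborate algorithm of Fefferman and Klartag \cite{FK}. The new point is the estimate for the simple scheme. The standard kernel bounds for functions of this regularity \cite{NWW} contain a power of the ratio of fill distance to separation, which for random samples is a power of $n$.

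\section{Preliminaries}

Throughout, $k\ge2$, $\Pi$ is the space of polynomials of degree at most $k-1$ on $\mathbb R^d$, and $B(x,r)$ is a closed ball. The domain $\Omega\subset\mathbb R^d$ is compact and satisfies an interior cone condition. We write
\[
|f|_k=\max_{|\alpha|=k}\sup_{\mathbb R^d}|\partial^\alpha f|,\qquad
|g|_{m,p}=\max_{|\alpha|=m}\|\partial^\alpha g\|_{L^p(\Omega)} .
\]
Target functions $f$ belong to $\mathcal C^k(\mathbb R^d)$ and have $|f|_k<\infty$. We call $f$ \emph{nondegenerate} if some derivative of order $k$ is nonzero at an interior point of $\Omega$.

The \emph{separation} $\delta$ of a finite set $X=\{x_i\}\subset\Omega$ is the least distance between two of its points. The following substitute for quasi-uniformity places no restriction on $\delta$.

\begin{definition}
Fix $c_0>0$. The set $X$ is $(h,N)$-regular at $x$ if $B(x,2h)$ contains at most $N$ of its points and
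\begin{equation}\label{norming}
\max_{x_i\in B(x,h/2)}|P(x_i)|\ \ge\ c_0\max_{|\alpha|<k}h^{|\alpha|}|\partial^\alpha P(x)|\qquad\text{for all }P\in\Pi .
\end{equation}
\end{definition}

Let $\Phi\in\mathcal C^k(\mathbb R^d)$ be nonnegative, supported in $B(0,1)$ and positive on $B(0,1/2)$. For $a\ge2$ put $\theta(x)=|x|^{-a}\Phi(x)$. The \emph{interpolating MLS function} is
\begin{equation}\label{mls}
s(x)=P_x(x),\qquad P_x=\operatorname*{argmin}_{P\in\Pi}\sum_i w_i(x)\big(P(x_i)-f(x_i)\big)^2,
\end{equation}
with $w_i(x)=\theta((x-x_i)/h)$, and $s(x_i)=f(x_i)$. Levin's weight $1/(e^{|x|^2}-1)$, once truncated, has $a=2$.

We call an order $m\in\{0,\dots,k\}$ \emph{admissible} if $m<a$ or if $a$ is an even integer. These are the orders for which $|x|^a\in\mathcal C^m$, and they include $0,1,2$. For such $m$, the function $s$ is $\mathcal C^m$ near every point where \eqref{norming} holds. At a sample $x_i$ this is seen from the system \eqref{system} below, with $S=\{i\}$. The classical estimate, with which we compare our results, is
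\begin{equation}\label{classical}
|s-f|_{m,\infty}\le C|f|_k\,h^{k-m}.
\end{equation}
For $m=k$ it expresses stability in $\mathcal C^k$.

We use the sampling model of \cite{TAS}. The set $X_n$ consists of $n$ i.i.d.\ points whose density on $\Omega$ lies between two positive constants. We put
\[
L=\log n,\qquad h=\Lambda (L/n)^{1/d},
\]
where $\Lambda$ is any sufficiently large constant. ``With high probability'' means with probability tending to one. The letters $c,C$ denote positive constants that do not depend on $n$, $h$, $N$ or the points. In lower bounds for a fixed $f$ they may depend on $f$. We write $A\lessapprox B$ if $A\le L^CB$ for large $n$.

\section{Main Results}

Our first theorem gives the rate of the interpolating method on $X_n$.

\begin{theorem}[Exact rates]\label{t:rates}
Let $2\le a\le2k$, let $m$ be admissible, let $1\le p\le\infty$, and put
\[
\kappa=\max\Big\{0,\ \frac{2(m-1)}{ad}-\frac{a+2}{ap}\Big\}.
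\]
With high probability, simultaneously for all $f$,
\[
|s-f|_{m,p}\lessapprox |f|_k\,n^{-(k-m)/d+\kappa}.
\]
Conversely, for each nondegenerate $f$, with high probability,
\[
|s-f|_{m,p}\gtrapprox n^{-(k-m)/d+\kappa}.
\]
\end{theorem}

The proof is in Section \ref{s:rates}. For $m\ge2$, the classical rate thus holds in $L^p$, up to logarithms, exactly when $p\le d(a+2)/(2m-2)$. For $a=2$ and $m\ge1$ the uniform error has order $n^{(2m-k-1)/d}$. For example, the third derivatives of the cubic interpolant diverge, whereas \eqref{classical} predicts first-order convergence.

Increasing $a$ reduces this loss, but beyond $a=2k$ a second one appears.

\begin{theorem}[Range of the classical rate]\label{t:range}
Let $d\ge2$ and $a\ge2$, let $m$ be admissible and let $f$ be nondegenerate. If
\[
m=0\ \text{ and }\ a\le2k+2,\qquad\text{or}\qquad m=1\ \text{ and }\ a\le2k,
\]
then $|s-f|_{m,\infty}\lessapprox h^{k-m}$ with high probability. In every other case there is $c>0$ such that $|s-f|_{m,\infty}\ge n^ch^{k-m}$ with high probability.
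\end{theorem}

The proof is in Section \ref{s:range}. The two theorems single out $a=2k$. It is the largest exponent for which the gradient is optimal. With it, all derivatives of order below $k$ converge uniformly, and for $d\ge2$ all $L^2$ rates are the classical ones.

One may hope to remove the remaining loss by designing the weights after seeing the sample. For the top order this is impossible.

\begin{theorem}[Arbitrary scalar weights]\label{t:nogo}
Let $d\ge2$. There is $c>0$ such that, with high probability, $X_n$ has the following property. Let $w_i(x)\in[0,\infty)$, $x\in\Omega\setminus X_n$, be any weights that do not depend on $f$ and for which the minimizer in \eqref{mls} is unique. Suppose that for every $f\in\mathcal C_c^\infty(\mathbb R^d)$ the function $s$ extends to a $\mathcal C^k$ interpolant in the interior of $\Omega$. Then
\[
|s-f|_{k,\infty}\ge n^c|f|_k
\]
for some nonzero $f\in\mathcal C^\infty_c(\mathbb R^d)$.
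\end{theorem}

The proof is in Section \ref{s:nogo}.

We therefore allow a non-diagonal weight matrix. Let $\phi$ be the Mat\'ern function with Fourier transform $(1+|\xi|^2)^{-k-d/2}$. Let $\mathcal Z$ be a maximal $h/2$-separated subset of $\Omega$. For $z\in\mathcal Z$, let $W^z$ be the inverse of the matrix $\big(\phi((x_i-x_j)/h)\big)$ indexed by the samples in $B(z,h)$. With sums over these samples, define
\begin{align*}
P^z&=\operatorname*{argmin}_{P\in\Pi}\sum_{i,j}W^z_{ij}\,(f-P)(x_i)\,(f-P)(x_j),\\
g^z(x)&=\sum_{i,j}\phi\Big(\frac{x-x_i}h\Big)W^z_{ij}\,(f-P^z)(x_j).
\end{align*}
Thus $g^z$ interpolates the residual of the fit $P^z$. Finally put
\[
s^{\rm cor}=\sum_{z\in\mathcal Z}\psi_z\,(P^z+g^z),\qquad
\psi_z(x)=\frac{\Phi((x-z)/h)}{\sum_{z'\in\mathcal Z}\Phi((x-z')/h)} .
\]

\begin{theorem}[Correlated weights]\label{t:cor}
Let $X$ be $(h,N)$-regular at every point of $\Omega$, with separation $\delta$. Then $s^{\rm cor}$ is a $\mathcal C^k$ interpolant of $f$, and
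\begin{align*}
|s^{\rm cor}-f|_{m,\infty}&\le C\sqrt N\,|f|_k\,h^{k-m}\qquad(0\le m\le k-1),\\
|s^{\rm cor}-f|_{k,\infty}&\le C\sqrt{N\log(2+h/\delta)}\;|f|_k .
\end{align*}
For $X=X_n$, with high probability, the right-hand sides are at most $C\sqrt{\log n}\,|f|_kh^{k-m}$ and $C\log n\,|f|_k$.
\end{theorem}

The proof is in Section \ref{s:cor}.

\section{From random samples to local configurations}

This section contains the probability theory needed for Theorems \ref{t:rates}--\ref{t:nogo}. The first lemma limits the clusters that a random sample can contain. The second shows that prescribed clusters do occur.

Let $d_{i,1}\le d_{i,2}\le\cdots$ be the distances from $x_i$ to the other samples, divided by $h$. We measure the clustering at $x_i$ by
\[
\pi_i=\prod_{l=1}^k\min\{1,d_{i,l}\},
\]
where a missing neighbour contributes the factor $1$.

\begin{lemma}\label{l:random}
For suitable $c_0$ and $C$, with high probability $X_n$ is $(h,CL)$-regular at every point of $\Omega$, and $\sum_i\pi_i^{-d}\lessapprox n$.
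\end{lemma}

\begin{proof}
By the cone condition, $\Omega\cap B(x,h/2)$ contains a ball of radius $ch$ for every $x\in\Omega$. Take a grid of side $c_1h$. All norms on $\Pi$ are equivalent, so for small $c_1$ any set that meets every grid cube inside this ball satisfies \eqref{norming}. The number of samples in a grid cube is binomial with mean at most $CL$. For cubes inside $\Omega$ the mean is at least $c\Lambda^dL$, with $c$ independent of $\Lambda$. For large $\Lambda$, Chernoff's inequality and a union bound over $O(n)$ cubes show that, with high probability, every cube contains at most $CL$ samples and every cube inside $\Omega$ contains at least $cL$. This proves regularity.

Let $b=d-1/L$. We have
\[
\pi_i^{-b}\le\sum_{I}\ \prod_{l\in I}\Big(\frac{|x_l-x_i|}h\Big)^{-b}\mathbf 1_{\{|x_l-x_i|\le h\}},
\]
where $I$ ranges over the sets of at most $k$ indices different from $i$. Given $x_i$, the factors are independent and have mean at most $Ch^d/(d-b)\le CL^2/n$. Hence $\mathbb E\pi_i^{-b}\le CL^{2k}$. By Markov's inequality, $\sum_i\pi_i^{-b}\le nL^{2k+1}$ with high probability. On this event $\pi_i^{-1/L}\le C$ for all $i$, and the claim follows.
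\end{proof}

For the lower bounds, fix a cube $\Omega_0$ in the interior of $\Omega$. Pack into it at least $cn/L$ disjoint cubes of side $8h$, called \emph{cells}. In a cell with centre $z$ we use \emph{local units}: the cell becomes $[-4,4]^d$, the bandwidth becomes $1$, and $f$ is replaced by $h^{-k}f(z+h\,\cdot)$. This preserves $|f|_k$ and divides errors of order $m$ by $h^{k-m}$. In local units, $\|P\|$ denotes the largest absolute value of a coefficient of $P$.

A \emph{background} is a set $Y$ of at most $CL$ points of the cell that satisfies \eqref{norming} at every $x\in B(0,1)$, and whose points are at distance at least $L^{-3}$ from each other and from $0$. If $g\in\mathcal C^m(B(0,1))$, $1\le m\le k$, vanishes on $Y\cap B(0,1)$, then
\begin{equation}\label{zeros}
\|g\|_{\mathcal C^1(B(0,1))}\le C\|\nabla^mg\|_{L^\infty(B(0,1))}.
\end{equation}
To see this, apply \eqref{norming} to the Taylor polynomial of $g$ of degree $m-1$ at $0$.

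\begin{lemma}\label{l:plant}
Fix $J\ge1$. For each cell and background $Y$, let $E(Y)\subset([-4,4]^d)^J$ depend measurably on $Y$ and have Lebesgue measure at least $v_n$, where $nv_n/L\to\infty$. With high probability there are at least $cnv_n/L$ cells whose samples consist exactly of a background $Y$ and a $J$-tuple in $E(Y)$.
\end{lemma}

\begin{proof}
Condition on which samples fall in which cell. By the preceding proof, we may assume that each cell receives between $cL$ and $CL$ samples. The samples remain independent, and in local units their densities lie between two positive constants.

In each cell, set aside $J$ samples. The others meet every cube of a fixed fine grid with probability $1-o(1)$. They violate the distance requirement with probability $O(L^2L^{-3d})=o(1)$. So they form a background $Y$ with probability $1-o(1)$. Given $Y$, the reserved tuple lies in $E(Y)$ with probability at least $cv_n$. The cells are independent, and Chebyshev's inequality completes the proof.
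\end{proof}

When a nondegenerate $f$ is given, we choose $\Omega_0$ and a unit vector $e_1$ so that $|\partial_{e_1}^kf|\ge c$ on $\Omega_0$. Since MLS reproduces $\Pi$, we may subtract from $f$ its Taylor polynomial at the centre of the cell. In local units we then have
\begin{equation}\label{localf}
|\partial^\alpha f(y)|\le C|y|^{k-|\alpha|}\quad(|\alpha|\le k),\qquad |\partial_{e_1}^kf(y)|\ge c .
\end{equation}

\section{Proof of Theorem \ref{t:rates}}\label{s:rates}

We start from a deterministic pointwise form of the upper bound. It is expressed through the length
\[
\varrho(x)=\max\Big\{\frac{\operatorname{dist}(x,X)}h,\ \min_{x_i\in B(x,h)}\pi_i^{2/a}\Big\},
\]
which lies in $(0,1]$ wherever $X$ is regular.

\begin{lemma}\label{l:point}
Let $2\le a\le2k$, let $m=|\alpha|$ be admissible, and let $X$ be $(h,N)$-regular at $\hat x$. Then
\[
|\partial^\alpha(s-f)(\hat x)|\le CN^C|f|_k\,h^{k-m}\varrho(\hat x)^{1-m}.
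\]
In particular, the errors in the values and in the gradient are bounded independently of the separation.
\end{lemma}

\begin{proof}
Assume $\hat x=0$, $h=1$ and $|f|_k\le1$. Write $\varrho=\varrho(0)$ and $r_j=|x_j|$. Only samples with $r_j\le1$ play a role, and all sums are restricted to them. After subtracting a Taylor polynomial, $|f(x_j)|\le Cr_j^k$. Put
\[
S=\{i:r_i<\varrho/2\},\qquad \|P\|_*^2=\sum_j\max\{r_j,\varrho\}^{-a}P(x_j)^2 .
\]
By \eqref{norming}, $\|P\|\le C\|P\|_*$. The nearest sample $x_j$ has $r_j\le\varrho$, and $a\ge2$, so
\begin{equation}\label{value}
|P(0)|\le|P(x_j)|+C\varrho\|P\|\le C\varrho\|P\|_* .
\end{equation}

\emph{Step 1: Lagrange polynomials on $S$.} Let $i\in S$. Then $\varrho>\operatorname{dist}(0,X)$, so $\pi_i\ge\varrho^{a/2}\ge\varrho^k$, and hence $d_{i,k}\ge\varrho$. The other points of $S$ are therefore among the $k-1$ nearest neighbours of $x_i$. In particular $\#S\le k$. Taking the product over these $k-1$ neighbours $x_l$, define
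\[
\ell_i(y)=\prod_l\frac{\langle y-x_l,\,x_i-x_l\rangle}{|x_i-x_l|^2}\in\Pi .
\]
This polynomial equals $1$ at $x_i$ and vanishes at the neighbours. Any remaining sample $x_j$ has $j\notin S$, and $t=|x_j-x_i|$ satisfies $d_{i,k}\le t\le2r_j$. Thus
\[
|\ell_i(x_j)|\le\prod_{l<k}\frac{2t}{d_{i,l}}\le\frac{Ct^k}{\pi_i}\le C\Big(\frac{r_j}\varrho\Big)^{a/2},
\]
which gives
\begin{equation}\label{lagrange}
\|\ell_i\|_*\le C\sqrt N\varrho^{-a/2}.
\end{equation}

\emph{Step 2: a form of the normal equations without singularities.} For $i\in S$ put $u_i(x)=1/w_i(x)$ and $\mu_i=w_i(x)(P_x-f)(x_i)$. For $x$ near $0$, the pair $(P,\mu)=(P_x,\mu)$ solves the square system
\begin{equation}\label{system}
\begin{aligned}
\sum_{j\notin S}w_j(x)P(x_j)q(x_j)+\sum_{i\in S}\mu_iq(x_i)&=\lambda(q)&&(q\in\Pi),\\
P(x_i)-u_i(x)\mu_i&=\gamma_i&&(i\in S),
\end{aligned}
\end{equation}
with $\lambda(q)=\sum_{j\notin S}w_j(x)f(x_j)q(x_j)$ and $\gamma_i=f(x_i)$. We measure the unknowns by $\|P\|_*+\varrho^{a/2}|\mu|$. We measure right-hand sides by $\|\lambda\|_*'+\varrho^{-a/2}|\gamma|$, where $\|\cdot\|'_*$ is the dual norm. At $x=0$ and for $|\beta|\le m$,
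\[
|\partial^\beta w_j|\le Cr_j^{-a}\varrho^{-|\beta|}\quad(j\notin S),\qquad
|\partial^\beta u_i|\le C\varrho^{a-|\beta|}\quad(i\in S).
\]
The second bound uses admissibility: either $|\beta|<a$, or $|x-x_i|^a$ is a polynomial. So the derivative $\partial^\beta$ of the operator in \eqref{system} has norm at most $C\varrho^{-|\beta|}$. Since $a\le2k$, the same derivative of the right-hand side has norm at most $C\sqrt N\varrho^{-|\beta|}$.

\emph{Step 3: the inverse at $x=0$.} Let $(P,\mu)$ solve \eqref{system} for an arbitrary right-hand side of norm at most $1$. By \eqref{lagrange}, subtracting $\sum_i\gamma_i\ell_i$ from $P$ reduces us to the case $\gamma=0$, $\|\lambda\|_*'\le C\sqrt N$. The choice $q=P$ then gives
\[
\sum_{j\notin S}w_jP(x_j)^2+\sum_{i\in S}u_i\mu_i^2=\lambda(P).
\]
For $i\in S$ we have $P(x_i)^2=u_i^2\mu_i^2\le C\varrho^au_i\mu_i^2$. So the left side dominates, up to a constant, the terms of $\|P\|_*^2$ with $r_j\le1/2$. By \eqref{norming}, it is at least $c\|P\|_*^2/N$. Hence $\|P\|_*\le CN^{3/2}$. The choice $q=\ell_i$ now gives $|\mu_i|\le CN^2\varrho^{-a/2}$. The operator is therefore invertible, and its inverse has norm at most $CN^2$.

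\emph{Step 4: differentiation.} Differentiating \eqref{system} and using induction on $|\beta|$, we obtain $\|\partial_x^\beta P_x\|_*\le CN^C\varrho^{-|\beta|}$ at $x=0$. Moreover
\[
\partial^\alpha s(0)=\sum_{\beta\le\alpha}\binom\alpha\beta\,\partial_y^{\alpha-\beta}\big(\partial_x^\beta P_x\big)(y)\Big|_{x=y=0}.
\]
The terms with $\beta\ne\alpha$ are at most $CN^C\varrho^{1-m}$, because $|\beta|\le m-1$. The term $\beta=\alpha$ obeys the same bound by \eqref{value}. Finally, $\partial^\alpha f(0)$ vanishes for $m<k$ and has modulus at most $1$ for $m=k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rates}]
\emph{Upper bound.} We work on the event of Lemma \ref{l:random}. There $\varrho\gtrapprox n^{-2/(ad)}$ on $\Omega$. If $\varrho(x)\le t\le1$, then $x$ is within $th$ of a sample, and that sample is within $2h$ of some $x_i$ with $\pi_i\le t^{a/2}$. The number of such $i$ is $\lessapprox nt^{ad/2}$. Therefore
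\[
\operatorname{vol}\{x\in\Omega:\varrho(x)\le t\}\lessapprox nt^{ad/2}(th)^d\lessapprox t^{d(a+2)/2}.
\]
Summing over the $O(L)$ relevant dyadic values of $t$ gives
\[
\|\varrho^{1-m}\|_{L^p(\Omega)}\lessapprox\max\Big\{1,\big(n^{-2/(ad)}\big)^{1-m+d(a+2)/(2p)}\Big\}=n^\kappa .
\]
Lemma \ref{l:point} now yields the upper bound.

The lower bounds rely on Lemmas \ref{l:slope} and \ref{l:flat} below, and use their notation.

\emph{Lower bound when $\kappa=0$.} By Lemmas \ref{l:plant} and \ref{l:slope}, with high probability there are $\gtrapprox n$ cells whose samples are $Y\cup\{y_0,y\}$ as in Lemma \ref{l:slope}. Consider such a cell in local units, and put $g=s-f$ on $B(0,1)$. Here $\varrho\gtrapprox1$, so $\|g\|_{\mathcal C^2}\lessapprox1$ by Lemma \ref{l:point}. Lemma \ref{l:flat}(i) gives $\nabla s(y_0)=\nabla P^0(y_0)$. Hence $|\nabla g(y_0)|\gtrapprox1$, and so $\|g\|_\infty\gtrapprox1$.

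Let $q\in\Pi$. Since $g$ vanishes at the samples, \eqref{norming} gives $\|q\|\le C\|g-q\|_\infty$. It follows that $\|g-q\|_\infty\gtrapprox1$ and $\|\nabla(g-q)\|_\infty\lessapprox\|g-q\|_\infty$. Hence $\|g-q\|_{L^1}\gtrapprox1$, uniformly in $q$. By Poincar\'e's inequality, $\|\nabla^mg\|_{L^1(B(0,1))}\gtrapprox1$. Returning to the original units and summing over the cells, we get $|s-f|_{m,1}\gtrapprox h^{k-m}$. H\"older's inequality extends this to all $p$.

\emph{Lower bound when $\kappa>0$.} In this case $m\ge2$ and $(m-1)p>2d$. Put
\[
\epsilon=(L^{3d+2}/n)^{1/d},\qquad \rho=\epsilon^{2/a}.
\]
To the configuration of Lemma \ref{l:slope} add a point $y_1=y_0+tv$, where $\epsilon/2\le t\le\epsilon$ and the unit vector $v$ makes an angle of at most $\pi/3$ with $\nabla(f-P^0)(y_0)$. These triples $(y_0,y,y_1)$ have measure at least $cL^{-3d}\epsilon^d=cL^2/n$. By Lemma \ref{l:plant}, with high probability the samples of some cell form such a configuration.

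Put $g=s-P^0$ on $B=B(y_0,\sqrt\rho)$. Lemma \ref{l:flat}(ii) gives $\|g\|_\infty\lessapprox\rho$. Since $\varrho\gtrapprox\rho$ on $B$, Lemma \ref{l:point} gives $\|\nabla^2g\|_\infty\lessapprox1/\rho$. By Rolle's theorem, $\partial_v(s-f)$ vanishes at a point between $y_0$ and $y_1$. At that point $|\partial_vg|=|\partial_v(f-P^0)|\gtrapprox1$. Thus $|\nabla g|\gtrapprox1$ on a ball of radius $\gtrapprox\rho$, and
\[
\|\nabla g\|_{L^{mp}(B)}\gtrapprox\rho^{d/(mp)}.
\]
On a ball of radius $R$, the Gagliardo--Nirenberg inequality \cite{Nirenberg} states that
\[
\|\nabla g\|_{L^{mp}}\le C\|g\|_\infty^{1-1/m}\|\nabla^mg\|_{L^p}^{1/m}+CR^{d/(mp)-1}\|g\|_\infty .
\]
For $R=\sqrt\rho$ the last term is $\lessapprox\rho^{d/(mp)+1/4}$, because $mp>2d$, so it can be absorbed. We obtain
\[
\|\nabla^mg\|_{L^p(B)}\gtrapprox\rho^{d/p+1-m}.
\]
The right side grows like a power of $n$, while $\|\nabla^m(f-P^0)\|_{L^p(B)}\lessapprox1$. So the same lower bound holds for $s-f$. In the original units it becomes
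\[
|s-f|_{m,p}\gtrapprox h^{k-m+d/p}\rho^{d/p+1-m}\gtrapprox n^{-(k-m)/d+\kappa}.\qedhere
\]
\end{proof}

It remains to supply the two auxiliary lemmas. Both are stated in local units, with $f$ as in \eqref{localf}. The first says that the fit at an isolated sample often has a wrong slope.

\begin{lemma}\label{l:slope}
Let $Y$ be a background and $|y_0|\le L^{-3}/2$. For a further point $y$ of the cell, let $P^0$ minimize
\[
\sum_{z\in Y\cup\{y\}}\theta(y_0-z)\,(P-f)(z)^2\qquad\text{over }P\in\Pi\text{ with }P(y_0)=f(y_0).
\]
There is a set of points $y$, of measure at least $c$, for which $\operatorname{dist}(y,Y\cup\{0\})\ge L^{-3}$, $\|P^0\|\lessapprox1$ and $|\nabla(f-P^0)(y_0)|\gtrapprox1$.
\end{lemma}

\begin{proof}
The distance requirement excludes a set of measure $o(1)$. When it holds, all weights are $\lessapprox1$. Comparison with the constant $f(y_0)$, together with \eqref{norming}, then gives $\|P^0\|\lessapprox1$.

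Let $P^Y$ be the minimizer without the point $y$. Equip $\{q\in\Pi:q(y_0)=0\}$ with the inner product $\sum_{z\in Y}\theta(y_0-z)q(z)q'(z)$. Its norm lies between $c\|q\|$ and $L^C\|q\|$. Let $K$ be its reproducing kernel, and let $R$ represent the functional $q\mapsto\partial_{e_1}q(y_0)$. Then $K(y,y)\le C$ and $\|R\|\ge L^{-C_1}$ for some $C_1$. With $w=\theta(y_0-y)$, the rank-one update formula gives
\[
\partial_{e_1}(P^0-P^Y)(y_0)=\frac{w\,R(y)\,(f-P^Y)(y)}{1+wK(y,y)} .
\]

Fix a ball $B'\subset\{1/8\le|y|\le1/4\}$. On it $c\le w\le C$. By compactness of the unit sphere of $\Pi$, we have $|R(y)|\ge c\|R\|$ on three quarters of $B'$. Next, if $|g^{(k)}|\ge1$ on an interval, then $\{|g|\le t\}$ has measure at most $Ct^{1/k}$ there \cite{CCW}. We apply this on lines parallel to $e_1$. Since $|\partial^k_{e_1}(f-P^Y)|\ge c$, it gives $|f-P^Y|\ge c$ on three quarters of $B'$. So the update has modulus at least $2c_2L^{-C_1}$ on half of $B'$, for some $c_2>0$.

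If $|\partial_{e_1}(f-P^Y)(y_0)|\le c_2L^{-C_1}$, take $y$ in this half of $B'$. Otherwise take $y$ outside $B(0,2)$, where $P^0=P^Y$.
\end{proof}

The second lemma says that a very close neighbour of $y_0$ barely changes the values of $s$. The slope must therefore be corrected over a short distance.

\begin{lemma}\label{l:flat}
Let $2\le a\le2k$, let $Y,y_0,y,P^0$ be as in the conclusion of Lemma \ref{l:slope}, and write $r=|x-y_0|$.
\begin{enumerate}
\item[(i)] If the samples of the cell are $Y\cup\{y_0,y\}$, then $|(s-P^0)(x)|\lessapprox r^2$ for $r\le L^{-4}$.
\item[(ii)] Suppose there is one further sample $y_1\in B(y_0,\epsilon)$, with $\epsilon$ and $\rho=\epsilon^{2/a}$ as above. Then $|(s-P^0)(x)|\lessapprox\rho$ for $r\le\sqrt\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<r\le L^{-4}$. Put $q=P_x-P^0$, $e=f-P^0$ and $\|q\|_x^2=\sum_iw_i(x)q(x_i)^2$. Then $\|q\|\le C\|q\|_x$ and $|q(y_0)|\le Cr^{a/2}\|q\|_x\le Cr\|q\|_x$. Hence
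\begin{equation}\label{qx}
|(s-P^0)(x)|=|q(x)|\le Cr\|q\|_x .
\end{equation}
The normal equations for $P_x$ and for $P^0$ give
\[
\|q\|_x^2=\sum_iw_i(x)e(x_i)q(x_i),\qquad
\sum_{z\in Y\cup\{y\}}\theta(y_0-z)e(z)\big(q(z)-q(y_0)\big)=0 .
\]
In the first sum the term of $y_0$ vanishes. For $z\in Y\cup\{y\}$ we have $|\theta(x-z)-\theta(y_0-z)|\lessapprox r$. By the second identity, these points together contribute $\lessapprox r\|q\|+|q(y_0)|\lessapprox r\|q\|_x$. In case (i) this gives $\|q\|_x\lessapprox r$, and \eqref{qx} finishes the proof.

In case (ii), suppose first that $r\ge2\rho$. Since $\rho\ge\epsilon$, the weight of $y_1$ is at most $Cr^{-a}$. Also $|e(y_1)|\lessapprox\epsilon=\rho^{a/2}$. So the term of $y_1$ is $\lessapprox(\rho/r)^{a/2}\|q\|_x\le(\rho/r)\|q\|_x$. Thus $\|q\|_x\lessapprox r+\rho/r$, and \eqref{qx} gives the bound $r^2+\rho\le2\rho$, up to logarithms. For $r\le2\rho$, note that $s-P^0$ vanishes at $y_0$ and has gradient $\lessapprox1$ by Lemma \ref{l:point}.
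\end{proof}

\section{Proof of Theorem \ref{t:range}}\label{s:range}

For $a\le2k$ the statement follows from Theorem \ref{t:rates}, so let $a>2k$.

\emph{Values for $a\le2k+2$.} Normalize as in the proof of Lemma \ref{l:point}, and let $r=\operatorname{dist}(0,X)>0$. The fit $P_0$ is an orthogonal projection of the data, so
\[
\sum_jw_jP_0(x_j)^2\le\sum_jw_jf(x_j)^2\le CNr^{2k-a}.
\]
As in \eqref{qx}, $|s(0)|\le C\sqrt N\,r^{k+1-a/2}\le C\sqrt N$. With Lemma \ref{l:random}, this proves the positive statement.

\emph{Lower bounds.} Here the harmful clusters are nearly collinear. Fix $b\in(k,a/2)$, with $b>k+1$ if $a>2k+2$. Let $e_2\perp e_1$ be a unit vector, and put
\[
r=n^{-1/(2ad(k+1))},\qquad H=r^{k-b},\qquad z_j=jre_1\ \ (0\le j<k),\qquad z_k=kre_1+r^be_2 .
\]
Apply Lemma \ref{l:plant} with $v_n=cn^{-1/2}$. With high probability, the samples of some cell consist of a background and one point in each ball $B(z_j,r^a)$.

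We evaluate at $x=re_2$, where these $k+1$ points have weights comparable to $r^{-a}$. Interpolate $f$ at $z_0,\dots,z_{k-1}$ by a polynomial in the $e_1$ coordinate, and add a multiple of the $e_2$ coordinate to match $f(z_k)$. By \eqref{localf}, the resulting $P\in\Pi$ has $\|P\|\le CH$. Its weighted sum of squared residuals is $\lessapprox H^2$, and so is that of the minimizer $P_x$. It follows that $\|P_x\|\lessapprox H$ and
\[
|(P_x-f)(z_j)|\lessapprox Hr^{a/2}=r^{k+(a/2-b)}\qquad(0\le j\le k).
\]
In particular these residuals are $o(r^k)$.

Let $\Delta g=\sum_j(-1)^{k-j}\binom kjg(z_j)$. By \eqref{localf}, $|\Delta f|\ge cr^k$, and hence $|\Delta P_x|\ge cr^k$. Differences of order $k$ annihilate $\Pi$, so $\Delta P_x=P_x(z_k)-P_x(kre_1)$. Thus $|\partial_{e_2}P_x|\ge cH$ at some point of $B(0,(k+1)r)$. This derivative varies by $\lessapprox Hr$ on that ball, so $|P_x(x)-P_x(0)|\ge cHr$. Since $P_x(0)$ and $f(x)$ are $O(r^k)$,
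\[
|(s-f)(x)|\ge cHr=c\,r^{k+1-b}.
\]
If $a>2k+2$ this is a positive power of $n$, which settles $m=0$. For every $a>2k$, the function $s-f$ vanishes at a sample within $2r$ of $x$. Its gradient therefore reaches $cH$, a positive power of $n$. By \eqref{zeros}, so do its derivatives of each admissible order $m\ge1$. \qed

\section{Instability for arbitrary scalar weights}\label{s:nogo}

Whatever the weights, the normal equations give
\begin{equation}\label{signs}
s(x)=\sum_ib_if(x_i),\qquad b_i=w_i(x)\,q(x_i),
\end{equation}
where $q\in\Pi$ represents evaluation at $x$ in the weighted inner product. The signs of the nonzero $b_i$ are thus the signs of a polynomial. We construct a cluster on which $\mathcal C^k$ stability dictates the coefficients $b_i$, with a pattern of signs that no polynomial in $\Pi$ has. We then show that a random sample contains such a cluster.

\begin{proof}[Proof of Theorem \ref{t:nogo}]
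We work in local units and write $y=(y',v)\in\mathbb R^{d-1}\times\mathbb R$.

\emph{Step 1: the cluster.} For $j=k-1,\dots,0$ we choose a set $U_j\subset\mathbb R^{d-1}\setminus\{0\}$ on which interpolation of degree $k-1-j$ is uniquely solvable, with Lagrange polynomials $\ell_{j,u}$, $u\in U_j$. We also choose $u_j\in U_j$ with $\ell_{j,u_j}(0)>0$, which is possible because $\sum_u\ell_{j,u}=1$. The set $U_{k-1}$ is any nonzero point. For $j\le k-2$ we require
\begin{equation}\label{ray}
\ell_{j,u}(Ru_{j+1})\ne0\qquad\text{for all }R\ge0\text{ and }u\in U_j .
\end{equation}
To achieve this, start with any set on which the interpolation is uniquely solvable. Its Lagrange polynomials have full degree, since otherwise multiplication by a linear factor would give a nonzero polynomial of the allowed degree vanishing on the set. After a linear change of variables, their leading forms are all nonzero at $u_{j+1}$. Translating the set by $-R_0u_{j+1}$, with $R_0$ large, gives \eqref{ray}.

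For a large parameter $T$, put
\[
\eta=T^{-2},\qquad r_j=\eta T^{1/(k-j)}\ \ (0\le j<k),\qquad r_k=T^{-1/2},\qquad\omega=\eta^kT .
\]
Then $\eta^jr_j^{k-j}=\omega$ for $j<k$. In the sequence $\eta,r_0,\dots,r_k$, each term is at most $T^{-1/k^2}$ times the next. The \emph{nominal nodes} and the evaluation point are
\[
z_\iota=(r_ju,\,l\eta),\quad\iota=(j,u,l),\quad 0\le l\le j<k,\quad u\in U_j;\qquad\hat x=(0,k\eta).
\]

Let $\Delta$ be the forward difference with step $\eta$ in $v$. Then $g(\hat x)=\sum_{j\le k}\binom kj\Delta^jg(0)$. Let $G=\|\nabla^kg\|_{L^\infty(B(0,1))}$. The last term of the sum is at most $\eta^kG$. For $j<k$, the derivatives of order $k-j$ of $\Delta^jg(\cdot,0)$ are at most $\eta^jG$. Interpolating this function on $r_jU_j$ therefore has error at most $C\omega G$ at $0$. We obtain
\begin{equation}\label{formula}
\Big|g(\hat x)-\sum_\iota A_\iota g(z_\iota)\Big|\le C\omega G,\qquad
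A_{j,u,l}=(-1)^{j-l}\binom kj\binom jl\ell_{j,u}(0).
\end{equation}
The numbers $A_\iota$ are nonzero and do not depend on $T$.

\emph{Step 2: stability dictates the signs.} Let $T$ be a fixed positive power of $n$. Suppose that the samples of a cell are a background and points $x_\iota\in B(z_\iota,\eta^k)$. Suppose also that
\begin{equation}\label{stable}
|s-f|_{k,\infty}\le M|f|_k\quad\text{for all }f\in\mathcal C_c^\infty,\qquad M=T^{1/(2k^2)} .
\end{equation}
Let $f$ be smooth and supported in $B(0,r_k)$, so that it vanishes on the background. The function $s-f$ vanishes at all samples. By \eqref{zeros}, it is at most $C\eta^kM|f|_k$ at the nominal nodes. Likewise $|f(x_\iota)-f(z_\iota)|\le C\eta^k|f|_k$. Applying \eqref{formula} to $s-f$ and to $f$, we find that the coefficients \eqref{signs} at $\hat x$ satisfy
\begin{equation}\label{test}
\Big|\sum_\iota(b_\iota-A_\iota)f(x_\iota)\Big|\le CM\omega|f|_k .
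\end{equation}

Fix a smooth cutoff $\chi$ that equals $1$ near $0$ and has sufficiently small support. We use the test functions
\[
f_{j,u,i}(y)=\binom{v/\eta}{i}\chi\Big(\frac{y-(r_ju,0)}{r_j}\Big)\quad(0\le i<j),\qquad
f_{j,u,j}(y)=\binom{v/\eta}{j}\ell_{j,u}\Big(\frac{y'}{r_j}\Big)\chi\Big(\frac y{r_{j+1}}\Big).
\]
For large $T$, the function $f_{j,u,i}$ equals $\binom li$ at $z_{j,u,l}$ and vanishes at all nominal nodes with a different pair $(j,u)$. For $i<j$ this is due to the cutoff. For $i=j$, the cutoff removes the nodes with larger first index, the binomial factor removes those with smaller first index, and $\ell_{j,u}$ removes the rest. By Leibniz's rule,
\[
|f_{j,u,i}|_k\le C\eta^{-i}r_j^{i-k}=\frac C\omega\Big(\frac\eta{r_j}\Big)^{j-i}\quad(i<j),\qquad
|f_{j,u,j}|_k\le\frac{C}{\eta^{j}r_j^{k-1-j}r_{j+1}}=\frac C\omega\,\frac{r_j}{r_{j+1}} .
\]
Both bounds are at most $C\omega^{-1}T^{-1/k^2}$. In particular, the matrix of the values of the test functions at the points $x_\iota$ converges, as $T\to\infty$, to a fixed block diagonal matrix with unitriangular blocks $\big(\binom li\big)$. So \eqref{test} gives $|b_\iota-A_\iota|\le CMT^{-1/k^2}\to0$. By \eqref{signs}, for large $n$ there is $q\in\Pi$ with
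\begin{equation}\label{pattern}
A_\iota\,q(x_\iota)>0\qquad\text{for every }\iota .
\end{equation}

\emph{Step 3: an open set of clusters excludes these signs.} A \emph{signed relation} on a nonempty set of nodes is an identity $\sum_\iota\beta_\iota q(x_\iota)=0$, valid for all $q\in\Pi$, with $\beta_\iota A_\iota>0$ at each node of the set. Call a configuration $(x_\iota)$ \emph{obstructed} if some set of its nodes carries a signed relation. This rules out \eqref{pattern}.

For $0\le l\le k-2$ let
\[
Z_l=\{z_{l,u,l}:u\in U_l\}\cup\{z_{l+1,u_{l+1},l}\}\subset\{v=l\eta\}.
\]
Dividing out one hyperplane at a time shows that a polynomial in $\Pi$ vanishes on $Z_0\cup\dots\cup Z_{l-1}$ exactly when it is divisible by $\prod_{i<l}(v-i\eta)$. Such a polynomial has degree at most $k-1-l$ on $\{v=l\eta\}$. It is therefore annihilated by
\[
\lambda_l(q)=\sum_{u\in U_l}\ell_{l,u}\Big(\frac{r_{l+1}}{r_l}u_{l+1}\Big)q(z_{l,u,l})-q(z_{l+1,u_{l+1},l}).
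\]
By \eqref{ray} and the choice of $u_{l+1}$, the coefficients of $\lambda_l$ have the signs of the corresponding $A_\iota$. So $\lambda_0$ is a signed relation on $Z_0$. For $l\ge1$, the functional $\lambda_l$ agrees on $\Pi$ with a combination of evaluations on $Z_0\cup\dots\cup Z_{l-1}$. Subtract this combination and add a large multiple of a signed relation on that union. By induction we obtain a signed relation on $Z=Z_0\cup\dots\cup Z_{k-2}$.

The polynomials in $\Pi$ that vanish on $Z$ are the multiples of $q_*=\prod_{i\le k-2}(v-i\eta)$. Consider $\sum_{Z}\beta_\iota\delta_{z_\iota}\in\Pi^*$ as a function of the coefficients $\beta$ and of the height of one node of $Z$. At our signed relation this map is a submersion, because $\partial_vq_*\ne0$ on $Z$. Let $z_\top$ be the node of height $(k-1)\eta$. By the implicit function theorem, we can add a small multiple of $\delta_{z_\top}$, with the sign of $A_\top$, and compensate by small changes in $\beta$ and in that height.

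This gives a configuration, arbitrarily close to the nominal one, with a signed relation on $Z\cup\{z_\top\}$. The evaluations at these nodes span $\Pi^*$, since $q_*(z_\top)\ne0$. Any sufficiently small further displacement of the nodes can therefore be compensated by a small change of the coefficients. Hence the set
\[
E_T=\Big\{(x_\iota)\in\prod_\iota B(z_\iota,\eta^k):\ (x_\iota)\text{ is obstructed}\Big\}
\]
has nonempty interior for every large $T$.

\emph{Step 4: such a cluster occurs.} By the Tarski--Seidenberg theorem, the family $E_T$ is semialgebraic, and so is its inradius as a function of $T$. A positive semialgebraic function on a half-line is eventually at least $T^{-C}$ \cite[Section 2.6]{BCR}. So $E_T$ has measure at least $T^{-C_2}$ for some $C_2>0$. Take $T=n^{1/(2C_2)}$. By Lemma \ref{l:plant}, with high probability the samples of some cell are a background and a configuration in $E_T$. This event does not involve the weights. On it \eqref{pattern} is impossible, so \eqref{stable} fails for every choice of weights.
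\end{proof}

\section{Stability with correlated weights}\label{s:cor}

Put $\sigma=k+d/2$. With a suitable normalization of the norm, $\phi(x-y)$ is the reproducing kernel of $H^\sigma(\mathbb R^d)$. A $\mathcal C^k$ function need not belong to this space, even locally. On a finite set, however, it agrees with an element whose norm depends only on the number of points. The count of scales in the proof below is the one behind well-separated pair decompositions \cite{CK}, which also underlie \cite{FK}.

\begin{lemma}\label{l:trace}
Let $Y\subset B(0,1)$ have $N$ points. Let $|f|_k\le1$, and let the Taylor polynomial of $f$ of degree $k-1$ at $0$ vanish. There is $F\in H^\sigma(\mathbb R^d)$ with $F=f$ on $Y$ and $\|F\|_{H^\sigma}\le C\sqrt N$.
\end{lemma}

\begin{proof}
For $t=1,\frac12,\frac14,\dots$ let $\{\chi_{t,z}\}_z$ be the dilate by $t$ of a fixed smooth lattice partition of unity, with $\chi_{t,z}$ supported in $B(z,t)$. Enumerate $Y$. If $B(z,t)$ meets $Y$, let $y_{t,z}$ be the first point of $Y$ in $B(z,4t)$, and let $P_{t,z}\in\Pi$ be the Taylor polynomial of $f$ there. Put $F_t=\sum_z\chi_{t,z}P_{t,z}$, summing over these $z$. Then $\|F_1\|_{H^\sigma}\le C$, and $F_t=f$ on $Y$ for small $t$. On $Y$, the difference $F_{t/2}-F_t$ agrees with
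\[
g_t=\sum_{z,z'}\chi_{t,z}\,\chi_{t/2,z'}\,(P_{t/2,z'}-P_{t,z}),
\]
where the sum runs over the pairs for which $B(z,t)\cap B(z',t/2)$ contains a point $y\in Y$. Let $n_t$ be the number of nonzero terms. We claim that $\sum_tn_t\le CN$.

For each pair in the sum, $B(z',2t)\subset B(z,4t)$. If $y_{t,z}\in B(z',2t)$, then $y_{t/2,z'}=y_{t,z}$ and the term vanishes. A nonzero term therefore has $3t/2\le|y-y_{t,z}|\le5t$. Choose maximal $t$-separated subsets $Y_t\subset Y$, for all dyadic $t$, with $Y_{2t}\subset Y_t$. The points $y$ and $y_{t,z}$ are within $t/2$ of two distinct points of $Y_{t/2}$, which are at most $6t$ apart. One of these is not in $Y_{8t}$, and we charge the term to it. A point belongs to $Y_{t/2}\setminus Y_{8t}$ for at most four values of $t$, and for each value it is charged a bounded number of times. This proves the claim.

By Taylor's theorem, the derivatives of order $j$ of each term of $g_t$ are at most $C_jt^{k-j}$. The supports have bounded overlap, so
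\[
\|g_t\|_{L^2}\le C\sqrt{n_t}\,t^{\sigma},\qquad\|g_t\|_{H^{2\sigma}}\le C\sqrt{n_t}\,t^{-\sigma}.
\]
For $t'\le t$ this gives $|\langle g_t,g_{t'}\rangle_{H^\sigma}|\le C\sqrt{n_tn_{t'}}\,(t'/t)^\sigma$. Hence $\|\sum_tg_t\|_{H^\sigma}^2\le C\sum_tn_t\le CN$, and $F=F_1+\sum_tg_t$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cor}]
The function $P^z+g^z$ interpolates $f$ on $X\cap B(z,h)$. The functions $\psi_z$ are supported in $B(z,h)$ and have bounded overlap. On $\Omega$ they sum to $1$ and satisfy $|\partial^\alpha\psi_z|\le Ch^{-|\alpha|}$. So $s^{\rm cor}$ interpolates, and by Leibniz's rule it suffices to prove the bounds for $P^z+g^z-f$ on $B(z,h)$.

Take $z=0$, $h=1$ and $|f|_k\le1$. Subtract the Taylor polynomial of $f$ at $0$, which the scheme reproduces. Write $g=g^z$ and $Y=X\cap B(0,1)$. The quadratic form minimized by $P^z$ is the least squared $H^\sigma$ norm of an interpolant of $f-P$ on $Y$. Its minimum is $\|g\|_{H^\sigma}^2$. Comparing with $P=0$ and using Lemma \ref{l:trace}, we get
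\[
\|g\|_{H^\sigma}\le C\sqrt N .
\]
Sobolev's embedding gives $\|g\|_{\mathcal C^{k-1}}\le C\sqrt N$. Since $P^z=f-g$ on $Y$, \eqref{norming} gives $\|P^z\|\le C\sqrt N$. This proves the bound for $m\le k-1$.

For $m=k$, replace $\delta$ by $\min\{\delta,1\}$ and write $g=\sum_ic_i\phi(\cdot-x_i)$. Place at each point of $Y$ a bump of radius $\delta/2$ and height $\operatorname{sign}c_i$. Their sum has $H^\sigma$ norm at most $C\,\#Y\,\delta^{-k}\le C\delta^{-k-d}$. Its inner product with $g$ is $\sum_i|c_i|$, so $\sum_i|c_i|\le C\delta^{-k-d}\|g\|_{H^\sigma}$. Split the Fourier integral at $|\xi|=R$. Using Cauchy--Schwarz for the low frequencies and the decay of $\hat\phi$ for the high ones, we obtain
\[
\int|\xi|^k|\hat g(\xi)|\,d\xi\le C\sqrt{\log(2+R)}\,\|g\|_{H^\sigma}+CR^{-k}\sum_i|c_i| .
\]
With $R=\delta^{-1-d/k}$ this shows that $g\in\mathcal C^k$ and $|g|_k\le C\sqrt{N\log(2+1/\delta)}$, as required.

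For $X_n$, Lemma \ref{l:random} allows $N=CL$. A union bound over pairs shows that the separation is at least $n^{-3/d}$ with probability $1-O(1/n)$. This gives the last assertion.
\end{proof}

\begin{remark}
On $X_n$, the construction of $s^{\rm cor}$ involves $O(n/\log n)$ linear systems of size $O(\log n)$. Theorem \ref{t:cor} concerns exact data and exact arithmetic. Perturbing the values at two nearby samples by $\varepsilon$ can change the gradient of any interpolant by an amount of order $\varepsilon/\delta$.
\end{remark}

\section{Conclusion}

For interpolating MLS, the failure of quasi-uniformity changes the convergence rate. With a singularity of exponent $2\le a\le2k$, values and gradients keep their classical rates on random samples, up to logarithms. The uniform error in derivatives of order $m\ge2$ is larger by the factor $n^{2(m-1)/(ad)}$, and the loss is caused by the closest pairs of samples. In dimension at least two, stronger singularities damage the gradient, and no scalar weights give stability in $\mathcal C^k$. Correlating the residuals of nearby samples removes the polynomial loss for every order $m\le k$.

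We have not optimized the logarithmic factors, and two questions remain open. The first is the exact exponent of the loss for $a>2k$. The second is whether scalar weights adapted to the sample can recover the classical rate for $2\le m\le k-1$, a range that Theorem \ref{t:nogo} does not cover.

\end{document}
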